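# Sharp Statistical Query Exponents for Feature Selection with Independent Biased Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fourier-based algorithm of Heidari, Shamir and Szpankowski selects a near-optimal set of $k$ out of $d$ independent binary features by searching about $d^k$ subsets. We determine how far this exponent can be lowered in the statistical query model. Suppose that each feature takes its less likely value with probability at most $p<1/2$, and that the labels are arbitrary and possibly stochastic. For fixed $p$ and fixed excess error $\epsilon<1/2$, the optimal exponent of $d$ is
$$(3p-2p^2)\,k+(1-2p)\sqrt{p(1-p)k}\;Q^{-1}(2\epsilon)+O(k^{3/8})$$
as $k$ grows, where $Q$ is the Gaussian tail function. The upper bound is attained by an algorithm that outputs a $k$-variable predictor and does not know the feature means. The lower bound holds even when the means are known and any classifier may be output. Both follow from a pointwise description of bounded functions without low-degree Fourier coefficients. This description also shows that the worst-case degree for constant-error $\mathcal L_1$ approximation on $k$ bits of bias $p$ is $(3p-2p^2+o(1))k$, whereas $\mathcal L_2$ approximation needs at least $(4p-4p^2-o(1))k$.

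**Keywords:** Agnostic PAC Learning, Feature Selection, Statistical Queries, Polynomial Approximation, Blaschke Products

## 1. Introduction

Feature selection can be posed as agnostic learning of $k$-juntas, that is, of functions of at most $k$ variables. A learner observes IID copies of $(\mathbf X,Y)\in\{-1,1\}^d\times\{-1,1\}$. It must return a predictor whose misclassification probability is at most $\mathsf P_{opt}+\epsilon$, where
$$\mathsf P_{opt}\triangleq\min_{\mathcal J\subseteq[d],\,|\mathcal J|=k}\ \min_{g:\{-1,1\}^k\to\{-1,1\}}\mathbb P\{Y\ne g(X^{\mathcal J})\}.$$

In *Fourier-Based Universal Learning*, Heidari, Shamir and Szpankowski (HSS below) solve this problem for independent features. They score every $k$-element subset by the 1-norm of a Fourier projection, which takes $O(nk(2d)^k)$ operations on $n$ samples. Bias is only a cost in their analysis: the sample bound deteriorates as the features become more biased, and the exponent of $d$ stays at $k$.

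For uniform features, parity functions force the exponent $k$ on every statistical query (SQ) algorithm. We ask what the right exponent is for the non-uniform distributions that motivate HSS. For $p\in(0,1/2]$, let $\mathscr P_p$ be the class of distributions $P_{\mathbf XY}$ whose features are independent and non-constant, and take their less likely value with probability at most $p$. There is no restriction on $P_{Y|\mathbf X}$. Throughout,
$$q\triangleq1-p,\qquad \kappa\triangleq3p-2p^2,\qquad v\triangleq pq(1-2p)^2 .$$

### 1.1 Summary of Our Contributions and Approach

**The Optimal Exponent.** For fixed $p,\epsilon\in(0,1/2)$, the SQ exponent over $\mathscr P_p$ is $\kappa k+\sqrt{vk}\,Q^{-1}(2\epsilon)+O(k^{3/8})$ (Theorem 6). The exponent is defined with $k$ fixed and $d\to\infty$, and the expansion is for large $k$. For example, at $p=0.1$ the cost $d^k$ falls to about $d^{0.28k}$, and no SQ algorithm improves the constant $0.28$. Our algorithm also runs on $2^{O(k)}\epsilon^{-2}\log(d/\delta)$ samples with confidence $1-\delta$, whatever the biases are (Theorem 5).

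Table 1: Dependence on $d$ for error $\mathsf P_{opt}+\epsilon$, with $p,\epsilon\in(0,1/2)$ fixed

| Approach | Features | Output | Exponent of $d$ |
|---|---|---|---|
| HSS | independent | $k$-junta | $k$ |
| Heidari and Szpankowski (2023) | arbitrary | $k$-junta | $k$ |
| Algorithm 1 | as in $\mathscr P_p$ | $k$-junta | $\kappa k+O(\sqrt k)$ |
| Any SQ algorithm | IID with known bias $p$ | any classifier | at least $\kappa k-O(\sqrt k)$ |

**A Local Degree.** We assign a *local degree* to each point of the cube. A feature contributes $1$ if it takes its rare value and $2p$ otherwise. Consider a bounded function with no Fourier coefficients below degree $D$. We show that it must nearly vanish wherever the local degree is noticeably below $D$, and that it can nearly equal XOR wherever the local degree is noticeably above $D$ (Theorem 2). The numbers $\kappa k$ and $vk$ are the mean and variance of the local degree.

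**Small Excess Error.** For all $p\le1/2$ and $\epsilon\le1/4$, we determine the SQ exponent up to an additive $O(\sqrt k)$ (Theorem 7). The full exponent $k$ is necessary if $\epsilon<(2p)^k/2$. For $k\ge2$, it is unnecessary if $\epsilon>(2p)^k$.

**Scope.** Our lower bounds concern SQ cost and use stochastic labels, as allowed in Section 4 of HSS. They are not lower bounds on running time. Already for uniform features, fast matrix multiplication finds noisy parities in less time than the SQ bound suggests (Valiant, 2015).

### 1.2 Related Approaches

**Fourier Algorithms.** Heidari and Szpankowski (2023) remove the independence assumption of HSS. Their sample bound has a better dependence on $k$ than ours, but their search still costs $d^k$. Our algorithm estimates low-degree coefficients, as in Linial et al. (1993), and then searches among the features that occur in large ones. Gopalan et al. (2008) used this design for uniform features with membership queries. What we add is the degree at which one can stop. Without noise, juntas are easy for all but finitely many biases (Arpe and Mossel, 2008). Our agnostic lower bound holds at every bias.

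**Polynomial Regression.** Low-degree $\mathcal L_1$ approximation yields agnostic learning (Kalai et al., 2008; Blais et al., 2010). The usual total influence bound gives degree $O(pk/\epsilon^2)$ here, so it was already clear that a strong enough bias helps. Direct $\mathcal L_1$ arguments can improve on $\mathcal L_2$ arguments in their dependence on $\epsilon$ (Feldman et al., 2017). In our problem the two norms give different leading constants at every fixed accuracy.

**Statistical Query Bounds.** The SQ model is due to Kearns (1998). The closest work is that of Dachman-Soled et al. (2015). They show that the $\mathcal L_1$ approximation degree governs the exponent of agnostic SQ learning under product distributions, up to constant factors, and they identify its dual as approximate resilience. Joshi et al. (2024) express the exact SQ exponent of a given sparse model through its nonzero coefficients. These characterizations do not say how large the exponent can be at a given bias and accuracy. We use their second-moment method to turn our construction into an SQ bound.

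**Analytic Tools.** The quantity $2pk$, which is our local degree at the most likely point, appears in Benjamini et al. (2012, Theorem 27). They show that, for even $t$, a $t$-wise independent distribution on $k$ bits of bias $p$ can avoid that point only if $t\le2p(k-1)$. Complex analysis has been applied to related extremal problems by Moitra and Saks (2013) and by Eskenazis and Ivanisvili (2020). Our construction uses Taylor coefficients of Blaschke products, whose asymptotics are studied by Szehr and Zarouf (2020). We prove the estimates that we need directly.

**Notation:** Logarithms are natural, and $Q(y)=\mathbb P\{N(0,1)\ge y\}$. Inner products and norms are taken with respect to the feature distribution. Feature $j$ takes its less likely value with probability $p_j\in(0,1/2]$, and $q_j=1-p_j$. In the analysis we relabel values so that $\mathbb P\{X_j=-1\}=p_j$. Then $X_j$ has mean $\mu_j=q_j-p_j$ and variance $\sigma_j^2=4p_jq_j$. The XOR of $k$ features is $\chi(\mathbf x)=x_1\cdots x_k$.

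## 2. A Local-Degree Framework

**The Fourier expansion:** The functions $\psi_{\mathcal S}(\mathbf x)=\prod_{j\in\mathcal S}(x_j-\mu_j)/\sigma_j$ form an orthonormal basis, and we write $h_{\mathcal S}=\langle h,\psi_{\mathcal S}\rangle$. We also use the rescaled coefficients
$$\tilde h_{\mathcal S}\triangleq\mathbb E\Big[h(\mathbf X)\prod_{j\in\mathcal S}\frac{X_j-\mu_j}{2}\Big]=h_{\mathcal S}\prod_{j\in \mathcal S}\frac{\sigma_j}{2}.$$
Let $f(\mathbf x)=\mathbb E[Y|\mathbf X=\mathbf x]$ and $f^{\subseteq\mathcal J}=\sum_{\mathcal S\subseteq\mathcal J}f_{\mathcal S}\psi_{\mathcal S}=\mathbb E[Y|X^{\mathcal J}]$. A classifier $g$ has error $(1-\langle f,g\rangle)/2$. Hence, as in Proposition 2 and Section 4 of HSS,
$$\mathsf P_{opt}=\frac12\Big(1-\max_{|\mathcal J|=k}\|f^{\subseteq\mathcal J}\|_1\Big).\tag{1}$$

**Functions without low-degree coefficients:** For the rest of this section we work with $k$ features. Define
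$$\mathcal R_D\triangleq\big\{h:\{-1,1\}^k\to[-1,1]\ :\ h_{\mathcal S}=0\text{ whenever }|\mathcal S|<D\big\}.$$
A label with conditional mean $h\in\mathcal R_D$ is independent of every set of fewer than $D$ features. Yet all $k$ features together predict it with error $(1-\|h\|_1)/2$. So we need to know how large such an $h$ can be.

**Definition 1 (Local degree)** *The local degree and the Blaschke product of $\mathbf x\in\{-1,1\}^k$ are*
$$\xi(\mathbf x)\triangleq\sum_{j:\,x_j=-1}1+\sum_{j:\,x_j=1}2p_j,\qquad B_{\mathbf x}(w)\triangleq\prod_{j:\,x_j=1}b_j(w),\qquad b_j(w)\triangleq\frac{p_j+q_jw}{q_j+p_jw}.$$
*If $p_j=1/2$, then $b_j\equiv1$.*

The function $B_{\mathbf x}$ is analytic in a neighborhood of the closed unit disc and has real Taylor coefficients. It has modulus one on the unit circle, and $B_{\mathbf x}(1)=1$. Note also that $k-\xi(\mathbf x)=\sum_{j:x_j=1}\mu_j$.

**Theorem 2** *Let the $k$ features be independent with arbitrary $p_j\in(0,1/2]$. Put $V=\sum_j\sigma_j^2\le k$ and let $D\in[k]$.*

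*(a) Every $h\in\mathcal R_D$ satisfies $|h(\mathbf x)|\le r^{D-k}B_{\mathbf x}(r)$ for all $\mathbf x$ and all $r\in(0,1]$. For $r=e^{-s}$ with $0\le s\le1$,*
$$r^{D-k}B_{\mathbf x}(r)\le\exp\big\{-s\,(D-\xi(\mathbf x))+Vs^3/10\big\}.\tag{2}$$

*(b) There is an absolute constant $C_0$ such that, for every $\Delta>0$, some $h\in\mathcal R_D$ satisfies*
$$\chi(\mathbf x)h(\mathbf x)\ \ge\ \mathbb 1\{\xi(\mathbf x)\ge D+\Delta\}-C_0V/\Delta^3\qquad\text{for all }\mathbf x.$$

The two parts meet in a window of width about $k^{1/3}$ around $\xi=D$. For a fixed common bias $p<1/2$, this window is much narrower than the standard deviation $\sqrt{vk}$ of $\xi(\mathbf X)$. That is why the second-order terms below can be identified.

**Corollary 3** *Fix $p\in(0,1/2)$ and $\lambda\in(0,1)$, and let all $p_j=p$. Consider the least degree at which every $g:\{-1,1\}^k\to[-1,1]$ has a polynomial approximation with $\mathcal L_1$ error at most $\lambda$. This degree is*
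$$\kappa k+\sqrt{vk}\,Q^{-1}(\lambda)+O(k^{3/8}).$$
*The same expansion holds for the single function $g=\chi$.*

For comparison, $\chi_{\mathcal S}^2=(4pq)^{|\mathcal S|}(1-4pq)^{k-|\mathcal S|}$. Thus any fixed $\mathcal L_2$ error below one requires degree $4pqk-O(\sqrt k)$. The gap between the leading constants is $4pq-\kappa=p(1-2p)>0$. At the degree in Corollary 3, the Fourier truncation of $\chi$ still has exponentially small norm.

## 3. The Learning Algorithm and Its Optimality

**Definition 4 (SQ exponent)** *An SQ algorithm with tolerance $\tau$ submits functions $u(\mathbf x,y)\in[-1,1]$. For each, it receives an arbitrary number within $\tau$ of $\mathbb E[u(\mathbf X,Y)]$. It may be adaptive and randomized. If it makes at most $M$ queries, its cost is $M/\tau^2$.*

*The exponent $\alpha(k,p,\epsilon)$ is the infimum of all $a\ge0$ for which cost $O(d^a)$ suffices, as $d\to\infty$, for the following task. For every distribution in $\mathscr P_p$, output with probability at least $2/3$ a classifier with error at most $\mathsf P_{opt}+\epsilon$. The classifier need not be a junta, and the implied constant may depend on $k,p,\epsilon$.*

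Algorithm 1 first discards every feature that occurs in no large coefficient of degree at most $t$. It then applies the 1-norm criterion (1) to the remaining features.

**Algorithm 1** Low-Degree Screening

> **Input:** integers $1\le t\le k$ and a slack $\eta\in(0,1)$. Set $\gamma=\eta/60^k$ and $\tau=\gamma/(8k)$. Every expectation is estimated to within $\tau$.
>
> **procedure** SCREENING
> 1. Estimate each $\mu_j$ by some $\hat\mu_j\in[-1,1]$.
> 2. For $1\le|\mathcal S|\le t$, compute an estimate $\hat a_{\mathcal S}$ of $\mathbb E\big[Y\prod_{j\in\mathcal S}(X_j-\hat\mu_j)/2\big]$.
> 3. **return** the union $\mathcal W$ of all $\mathcal S$ with $|\hat a_{\mathcal S}|\ge\gamma/2$.
>
> **procedure** PREDICTOR($\mathcal W$)
>
> 4. For each $\mathcal J\subseteq\mathcal W$ with $|\mathcal J|\le k$ and each $z\in\{-1,1\}^{\mathcal J}$, compute an estimate $\hat c_{\mathcal J}(z)$ of $\mathbb E[Y\mathbb 1\{X^{\mathcal J}=z\}]$.
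> 5. Choose $\hat{\mathcal J}$ to maximize $\sum_z|\hat c_{\mathcal J}(z)|$.
> 6. **return** $\hat g(\mathbf x)=\mathsf{sign}[\hat c_{\hat{\mathcal J}}(x^{\hat{\mathcal J}})]$.

The loss caused by screening is measured by
$$\beta(D)\triangleq\inf_{0<r\le1}\mathbb E\big[\min\{1,\,2r^{D-k}B_{\mathbf X}(r)\}\big],$$
where the expectation is over $k$ features with all $p_j=p$.

**Theorem 5** *For every distribution in $\mathscr P_p$, Algorithm 1 returns a $k$-junta with error at most*
$$\mathsf P_{opt}+\tfrac12\beta(t+1)+\eta .$$
*It makes $O(d^t)+(2^k/\eta)^{O(k)}$ queries of tolerance $\eta2^{-O(k)}$. When run on $n=2^{O(k)}\eta^{-2}\log(d/\delta)$ samples, with probability at least $1-\delta$ it achieves this error in $O(nkd^t)+n(2^k/\eta)^{O(k)}$ arithmetic operations. In particular, the error is at most $\mathsf P_{opt}+\epsilon$ for*
$$\eta=\epsilon/2,\qquad t=\min\Big\{k,\ \Big\lceil\kappa k+\sqrt{(k/2)\log(2/\epsilon)}\Big\rceil\Big\}.$$

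Our main result shows that, with the best choice of $t$, this algorithm is optimal to second order.

**Theorem 6** *Fix $p,\epsilon\in(0,1/2)$. As $k\to\infty$,*
$$\alpha(k,p,\epsilon)=\kappa k+\sqrt{vk}\;Q^{-1}(2\epsilon)+O(k^{3/8}),$$
*with an implied constant that depends on $p$ and $\epsilon$. Algorithm 1 attains the upper bound. The lower bound holds even when the features are IID with a known distribution.*

The proof also gives hardness at low noise. Fix any $\rho\in(0,1/4)$, and suppose that an XOR of $k$ features is promised to have error at most $\rho$. Then reaching error $1/2-\rho$ still requires SQ cost $d^{\kappa k-O(\sqrt k)}$.

## 4. Extensions to Small Excess Error

Theorem 6 keeps $\epsilon$ fixed. To allow it to shrink with $k$, observe that when all $p_j=p$ we have $\mathbb E[B_{\mathbf X}(w)]=\phi(w)^k$, where
$$\phi(w)\triangleq p+q\,\frac{p+qw}{q+pw}=\frac{2pq+(p^2+q^2)w}{q+pw}.$$
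Consequently,
$$\tfrac12\beta(D)\le\inf_{0<r\le1}r^{D-k}\phi(r)^k.\tag{3}$$
Solving for the degree at which this bound reaches $\epsilon$ leads to
$$D^*\triangleq k+\inf_{0<r<1}\frac{\log(\phi(r)^k/\epsilon)}{\log(1/r)}.$$
We have $D^*\ge0$ because $\phi(r)\ge r$. Letting $r\to0$ shows that $D^*\le k$. The next theorem is proved in Appendix C.

**Theorem 7** *There is an absolute constant $C$ such that, for all $k\ge2$, $p\in(0,1/2]$ and $\epsilon\in(0,1/4]$,*
$$D^*-C\sqrt k\ \le\ \alpha(k,p,\epsilon)\ \le\ \max\{1,\lfloor D^*\rfloor\}.$$
*Moreover, $\alpha(k,p,\epsilon)=k$ if $\epsilon<(2p)^k/2$, and $\alpha(k,p,\epsilon)\le k-1$ if $\epsilon>(2p)^k$.*

## 5. Theoretical Analysis

### 5.1 Steps for Proving Theorem 2

**Step 1 (Interpolating between averaging and the identity):** Fix $r\in(0,1]$. For a single feature with parameters $p,q$ and Blaschke factor $b$, define an operator $T_w$ on functions $u:\{-1,1\}\to\mathbb C$ by
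$$(T_wu)(1)=\frac{(q+pw)^2\,u(1)+pq\,(1-w/r)(1-rw)\,u(-1)}{(q+pr)^2},\qquad (T_wu)(-1)=\frac wr\,u(-1).$$
Its matrix entries are polynomials in $w$.

**Lemma 1** *The operator $T_w$ has the following properties.*

1. *$T_r$ is the identity.*
2. *$T_0u=0$ whenever $\mathbb E[u]=0$.*
3. *For $|w|=1$, the absolute values of the entries sum to $b(r)/r$ in the row of $x=1$, and to $1/r$ in the row of $x=-1$.*
4. *For $|w|=r$, $\|T_wu\|_1\le5\|u\|_1$.*

**Proof** The first property is immediate. The second holds because $(T_0u)(1)=q\,\mathbb E[u]/(q+pr)^2$ and $(T_0u)(-1)=0$.

For $w=e^{i\theta}$ we have $|(1-w/r)(1-rw)|=|1-rw|^2/r=r+1/r-2\cos\theta$. We also have $|q+pw|^2=p^2+q^2+2pq\cos\theta$. The cosines cancel, so the row sum at $x=1$ is
$$\frac{p^2+q^2+pq(r+1/r)}{(q+pr)^2}=\frac{(p+qr)(q+pr)}{r(q+pr)^2}=\frac{b(r)}r.$$
The row sum at $x=-1$ is clearly $1/r$.

For $|w|=r$, use $|q+pw|\le q+pr$ and $|(1-w/r)(1-rw)|\le4$. These give $\|T_wu\|_1\le q|u(1)|+4p|u(-1)|+p|u(-1)|\le5\|u\|_1$. ■

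**Step 2 (A Schwarz lemma on the cube):** The algorithm can only certify that coefficients are small, so we prove a robust form of part (a).

**Lemma 2** *Let $h:\{-1,1\}^k\to[-1,1]$ and $D\in[k+1]$. Suppose that $|\tilde h_{\mathcal S}|\le\gamma$ whenever $|\mathcal S|<D$. Then, for every $r\in(0,1]$,*
$$\mathbb E\Big[\big(|h(\mathbf X)|-r^{D-k}B_{\mathbf X}(r)\big)_+\Big]\le60^k\gamma.$$

**Proof** Let $\mathbf T_w$ be the tensor product of the $k$ single-feature operators, and write
$$F_{\mathbf x}(w)\triangleq(\mathbf T_wh)(\mathbf x)=\sum_mF_{\mathbf x,m}w^m.$$
By Lemma 1, $F_{\mathbf x}(r)=h(\mathbf x)$. Absolute row sums multiply under tensor products, so $|F_{\mathbf x}(w)|\le r^{-k}B_{\mathbf x}(r)$ on $|w|=1$.

The polynomial $w^{-D}\big(F_{\mathbf x}(w)-\sum_{m<D}F_{\mathbf x,m}w^m\big)$ is therefore bounded on the unit circle by $r^{-k}B_{\mathbf x}(r)+\sum_{m<D}|F_{\mathbf x,m}|$. By the maximum principle, the same bound holds at $w=r$. Since $r^D\le r^m$ for $m<D$, we obtain
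$$|h(\mathbf x)|\le r^{D-k}B_{\mathbf x}(r)+2\sum_{m<D}r^m|F_{\mathbf x,m}|.\tag{4}$$

Now let $\ell=\sum_{|\mathcal S|<D}h_{\mathcal S}\psi_{\mathcal S}$. By property 2 of Lemma 1, $(\mathbf T_w\psi_{\mathcal S})(\mathbf x)$ is divisible by $w^{|\mathcal S|}$. Hence, for $m<D$, $F_{\mathbf x,m}$ is also the $m$th coefficient of $(\mathbf T_w\ell)(\mathbf x)$. Apply Cauchy's formula on $|w|=r$, and then property 4 in each coordinate. This gives
$$r^m\,\mathbb E|F_{\mathbf X,m}|\le\max_{|w|=r}\|\mathbf T_w\ell\|_1\le5^k\|\ell\|_1.$$

Finally, $h_{\mathcal S}\psi_{\mathcal S}=\tilde h_{\mathcal S}\prod_{j\in\mathcal S}2(x_j-\mu_j)/\sigma_j^2$ and $\mathbb E|X_j-\mu_j|=\sigma_j^2$. Thus $\|\ell\|_1\le\gamma\sum_{\mathcal S}2^{|\mathcal S|}=3^k\gamma$. The last term of (4) therefore has expectation at most $2(k+1)15^k\gamma\le60^k\gamma$. ■

Every point has positive probability, so the case $\gamma=0$ is the first claim of Theorem 2(a). Inequality (2) follows by summing the first estimate of the next lemma over all $j$ with $x_j=1$. The lemma is proved in Appendix A.

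**Lemma 3** *For $0\le s\le1$ and all real $\theta$,*
$$\log b_j(e^{-s})\le-\mu_js+\sigma_j^2s^3/10,\qquad\big|b_j(e^{i\theta})-e^{i\mu_j\theta}\big|\le\sigma_j^2|\theta|^3 .$$

**Step 3 (The matching construction):** Write $B_{\mathbf x}(w)=\sum_{m\ge0}B_{\mathbf x,m}w^m$, and define $H_m(\mathbf x)\triangleq\chi(\mathbf x)B_{\mathbf x,m}$.

**Lemma 4** *The Fourier coefficients of $H_m$ vanish on all sets $\mathcal S$ with $|\mathcal S|<k-m$.*

**Proof** The function $\chi(\mathbf x)B_{\mathbf x}(w)$ is a product over the features. Its $j$th factor equals $b_j(w)$ at $x_j=1$ and $-1$ at $x_j=-1$. By independence, $\sum_m\langle H_m,\psi_{\mathcal S}\rangle w^m$ contains the factor $q_jb_j(w)-p_j$ for every $j\notin\mathcal S$. Each such factor vanishes at $w=0$. Hence the coefficient of $w^m$ is zero for $m<k-|\mathcal S|$. ■

Fix a smooth function $\omega:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
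$$G(\mathbf x)\triangleq\sum_{m\ge0}\omega\Big(\frac{k-D-m}{\Delta}\Big)B_{\mathbf x,m}.$$
Only indices $m<k-D$ contribute. By Lemma 4, $\chi G$ has no Fourier coefficients of degree below $D$.

We now estimate $G$. Telescoping the product and using Lemma 3 gives
$$\big|B_{\mathbf x}(e^{i\theta})-e^{i(k-\xi(\mathbf x))\theta}\big|\le V|\theta|^3\qquad\text{for all real }\theta.\tag{5}$$
Since $\omega'$ is smooth and compactly supported, $\omega'(y)=\int\Omega(u)e^{iuy}du$ for a Schwartz function $\Omega$. Therefore
$$\omega(y)-\omega(y')=\int\Omega(u)\frac{e^{iuy}-e^{iuy'}}{iu}\,du.$$
Take $y=(k-D-m)/\Delta$ and $y'=(\xi(\mathbf x)-D)/\Delta$. Multiply by $B_{\mathbf x,m}$ and sum over $m$. These coefficients decay geometrically and sum to one, so
$$G(\mathbf x)-\omega\Big(\frac{\xi(\mathbf x)-D}{\Delta}\Big)=\int\frac{\Omega(u)}{iu}\,e^{iu(k-D)/\Delta}\Big(B_{\mathbf x}(e^{-iu/\Delta})-e^{-iu(k-\xi(\mathbf x))/\Delta}\Big)du .$$
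By (5), the right-hand side has modulus at most $\zeta\triangleq V\Delta^{-3}\int u^2|\Omega(u)|\,du$.

It follows that $h=\chi G/(1+\zeta)$ lies in $\mathcal R_D$ and satisfies $\chi h\ge\omega((\xi-D)/\Delta)-2\zeta$. This proves Theorem 2(b) with $C_0=2\int u^2|\Omega(u)|\,du$. ■

### 5.2 Steps for Proving Theorem 5

**Step 1 (Few features survive):** Replacing $\mu_j$ by $\hat\mu_j$ changes each product in line 2 by at most $k\tau/2$. Hence $|\hat a_{\mathcal S}-\tilde f_{\mathcal S}|\le\tau+k\tau/2\le\gamma/4$.

A set retained in line 3 thus has $|f_{\mathcal S}|\ge|\tilde f_{\mathcal S}|\ge\gamma/4$. By Parseval's identity there are at most $16/\gamma^2$ such sets, so $|\mathcal W|\le16k/\gamma^2$. This gives the query count. For the version with samples, use a fresh batch for each of lines 1, 2 and 4. Hoeffding's inequality and a union bound over at most $(2d+2)^k$ estimates per batch give the stated $n$. Each estimate takes $O(nk)$ operations.

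**Step 2 (Screening loses little):** Let $\mathcal J$ attain the maximum in (1), and put
$$h=\tfrac12\big(f^{\subseteq\mathcal J}-f^{\subseteq\mathcal J\cap\mathcal W}\big).$$
We regard $h$ as a function of the $k$ features in $\mathcal J$. Both projections are conditional expectations of $Y$, so $|h|\le1$. A coefficient $\tilde h_{\mathcal S}$ is zero if $\mathcal S\subseteq\mathcal W$ and equals $\tilde f_{\mathcal S}/2$ otherwise. In the second case $\mathcal S$ was not retained. Therefore $|\tilde h_{\mathcal S}|\le\gamma/2$ whenever $|\mathcal S|\le t$.

Pointwise, $|f^{\subseteq\mathcal J}|-|f^{\subseteq\mathcal J\cap\mathcal W}|\le\min\{1,2|h|\}$. Lemma 2 with $D=t+1$ now gives, for every $r\in(0,1]$,
$$\|f^{\subseteq\mathcal J}\|_1-\|f^{\subseteq\mathcal J\cap\mathcal W}\|_1\le\mathbb E\big[\min\{1,2r^{D-k}B_{X^{\mathcal J}}(r)\}\big]+\eta .$$

The expectation can only increase if every $p_j$ is raised to $p$. Indeed, $b_j(r)$ is at most one and is nondecreasing in $p_j$. Under the monotone coupling, raising $p_j$ also removes factors from the product. The right-hand side can therefore be replaced by $\beta(t+1)+\eta$.

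**Step 3 (The final search):** For every candidate set $\mathcal J'$, the score $\sum_z|\hat c_{\mathcal J'}(z)|$ is within $2^k\tau$ of $\|f^{\subseteq\mathcal J'}\|_1$. The score of $\hat{\mathcal J}$ is also within $2^k\tau$ of $\langle f,\hat g\rangle$. Hence
$$\langle f,\hat g\rangle\ge\|f^{\subseteq\mathcal J\cap\mathcal W}\|_1-2^{k+1}\tau\ge\|f^{\subseteq\mathcal J}\|_1-\beta(t+1)-2\eta.$$
Together with (1), this is the claimed error bound.

For the explicit choice of $t$, Appendix A shows that $\log\phi(e^{-s})\le-(1-\kappa)s+s^2/8$ for $s\ge0$. Optimizing in (3) yields $\frac12\beta(D)\le\exp\{-2(D-\kappa k)^2/k\}$ for $D\ge\kappa k$. This settles the case $t<k$. If $t=k$, then $\beta(k+1)=0$, as one sees by letting $r\to0$. ■

### 5.3 Steps for Proving Theorem 6 and Corollary 3

In this subsection all $p_j=p$.

**Step 1 (Locating the threshold):**

**Lemma 5** *Fix $p\in(0,1/2)$ and $\lambda\in(0,1)$, and put $D_0=\kappa k+\sqrt{vk}\,Q^{-1}(\lambda)$. For all large $k$ there are integers $D_\pm=D_0+O(k^{3/8})$ such that $\beta(D_+)<\lambda$ and some $h\in\mathcal R_{D_-}$ has $\langle h,\chi\rangle>\lambda$.*

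**Proof** The local degree is a sum of $k$ IID variables, each equal to $1$ with probability $p$ and to $2p$ with probability $q$. Their mean is $p+2pq=\kappa$ and their variance is $v>0$. Set $\Delta=k^{3/8}$. By the Berry–Esseen theorem there is $c=c(p,\lambda)>0$ such that, for each fixed real $A$,
$$\mathbb P\{\xi(\mathbf X)\ge D_0+A\Delta\}=Q\Big(Q^{-1}(\lambda)+\frac{A\Delta}{\sqrt{vk}}\Big)+O(k^{-1/2})=\lambda-(cA+o(1))k^{-1/8}.$$

Take $D_+=\lceil D_0+2\Delta\rceil$, and apply (2) with $s=k^{-1/3}$ at the points where $\xi<D_0+\Delta$. For large $k$ this gives
$$\beta(D_+)\le\lambda-(c+o(1))k^{-1/8}+3\exp\{-k^{1/24}\}<\lambda.$$

Next, fix $A>C_0/c$ and take $D_-=\lfloor D_0-(A+1)\Delta\rfloor$. Theorem 2(b) provides $h\in\mathcal R_{D_-}$ with
$$\langle h,\chi\rangle\ge\lambda+(cA-C_0+o(1))k^{-1/8}>\lambda.$$
Both $D_\pm$ lie in $\{2,\dots,k\}$ for large $k$, because $0<\kappa<1$. ■

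**Step 2 (Approximation):** Linear programming duality, as in Dachman-Soled et al. (2015), states that
$$\min_{\deg P<D}\|g-P\|_1=\max_{h\in\mathcal R_D}\langle g,h\rangle.$$
If $|g|\le1$ and $D=D_+$, then Theorem 2(a) bounds the right-hand side by $\beta(D_+)<\lambda$. If $g=\chi$ and $D=D_-$, then the right-hand side exceeds $\lambda$. This proves Corollary 3. ■

**Step 3 (Learning):** Choose $k$ disjoint blocks of $N=\lfloor d/k\rfloor$ features each. For a tuple $\mathcal J$ containing one feature from each block, let $P_{\mathcal J}\in\mathscr P_p$ be the distribution with $\mathbb E[Y|\mathbf X]=h(X^{\mathcal J})$. The following lemma is proved in Appendix B.

**Lemma 6** *Let $h\in\mathcal R_D$ and $\gamma>0$. Suppose that, under every $P_{\mathcal J}$, an SQ algorithm returns with probability at least $2/3$ a classifier with error at most $(1-\gamma)/2$. Then*
$$M/\tau^2+1/\gamma^2\ge\tfrac23N^D.$$
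*In particular, if $\langle h,\chi\rangle>2\epsilon$, then $\alpha(k,p,\epsilon)\ge D$.*

Apply Lemma 5 with $\lambda=2\epsilon$. Lemma 6 gives $\alpha\ge D_-$. Theorem 5 with $t=D_+-1$ and $\eta=\epsilon-\beta(D_+)/2>0$ gives $\alpha\le D_+-1$, since $\eta$ does not depend on $d$. This proves Theorem 6. The remark after that theorem follows by taking $\lambda=1-2\rho$ and $\gamma=2\rho$. ■

## Appendices

### A. Estimates for Blaschke Factors

**Proof of Lemma 3:** Drop the index $j$. The case $p=1/2$ is trivial. Otherwise, differentiation gives
$$\frac{wb'(w)}{b(w)}=\frac{\mu}{1+pq\,(w+1/w-2)}.$$
For $0\le s\le1$, it follows that
$$\frac{d}{ds}\log b(e^{-s})=-\frac{\mu}{1+\sigma^2\sinh^2(s/2)}\le-\mu+\sigma^2\sinh^2(s/2)\le-\mu+0.3\,\sigma^2s^2 .$$
Integrating proves the first estimate.

For the second, the argument of $b(e^{i\theta})$ has derivative $\mu/(1-\sigma^2\sin^2(\theta/2))$. For $|\theta|\le\pi/2$ this differs from $\mu$ by at most $\sigma^2\theta^2/2$, and integration gives the claim.

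Now let $|\theta|>\pi/2$. If $p\ge1/4$, then $\sigma^2|\theta|^3>2$ and there is nothing to prove. If $p<1/4$, then on the unit circle $|b(w)-w|=p|1-w^2|/|q+pw|\le4p$. Also $|e^{i\theta}-e^{i\mu\theta}|\le2p|\theta|$. The sum of these two bounds is at most $3p|\theta|^3\le\sigma^2|\theta|^3$. ■

**The function $\phi$:** For $0\le r\le1$, define
$$\nu_1(r)=\frac{(p^2+q^2)r}{2pq+(p^2+q^2)r},\qquad\nu_2(r)=\frac{pr}{q+pr},\qquad\nu(r)=\frac{r\phi'(r)}{\phi(r)}=\nu_1(r)-\nu_2(r).$$
Then
$$\nu(0)=0,\qquad\nu(1)=p^2+q^2-p=1-\kappa,\qquad r\nu'(r)=\nu_1(1-\nu_1)-\nu_2(1-\nu_2)\le\tfrac14.\tag{6}$$
Since $\phi(1)=1$, Taylor's theorem gives $\log\phi(e^{-s})\le-(1-\kappa)s+s^2/8$ for $s\ge0$.

### B. Proof of Lemma 6

Choose $\mathcal J$ uniformly at random, and write $h^{\mathcal J}(\mathbf x)=h(x^{\mathcal J})$. For $\mathcal S\subseteq[k]$, let $\mathcal J(\mathcal S)$ be the set of features chosen from the blocks indexed by $\mathcal S$. For any function $u$ with $\|u\|_2\le1$, the Cauchy–Schwarz inequality gives
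$$\langle u,h^{\mathcal J}\rangle^2=\Big(\sum_{|\mathcal S|\ge D}h_{\mathcal S}\,u_{\mathcal J(\mathcal S)}\Big)^2\le\sum_{\mathcal T\subseteq\mathcal J,\ |\mathcal T|\ge D}u_{\mathcal T}^2 .$$
A fixed set $\mathcal T$ is contained in $\mathcal J$ with probability at most $N^{-|\mathcal T|}$. By Parseval's identity,
$$\mathbb E_{\mathcal J}\big[\langle u,h^{\mathcal J}\rangle^2\big]\le N^{-D}.\tag{7}$$

Write each query as $u_0(\mathbf x)+y\,u_1(\mathbf x)$, where $|u_1|\le1$. Under $P_{\mathcal J}$ its expectation is $\mathbb E[u_0]+\langle u_1,h^{\mathcal J}\rangle$. Consider the oracle that answers $\mathbb E[u_0]$ whenever this answer is valid, and answers exactly otherwise.

Fix the algorithm's random bits, and run it with the answer $\mathbb E[u_0]$ to every query. This produces at most $M$ queries and a classifier $g$, none of which depends on $\mathcal J$. The true run under $P_{\mathcal J}$ is identical unless one of these queries has $|\langle u_1,h^{\mathcal J}\rangle|>\tau$. If it is identical, then success requires $\langle g,h^{\mathcal J}\rangle\ge\gamma$.

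By (7) and Markov's inequality, the probability of success over $\mathcal J$ is at most $(M/\tau^2+1/\gamma^2)N^{-D}$. Averaging over the random bits proves the first claim.

For the second claim, note that $\mathsf P_{opt}\le(1-\langle h,\chi\rangle)/2$ under every $P_{\mathcal J}$. Take $\gamma=\langle h,\chi\rangle-2\epsilon$, which does not depend on $d$. ■

### C. Proof of Theorem 7

**Upper bounds:** Let $t=\max\{1,\lfloor D^*\rfloor\}$. Since $t+1>D^*$, some $r$ satisfies $r^{t+1-k}\phi(r)^k<\epsilon$. By (3) and Theorem 5, $\alpha\le t$. If $\epsilon>(2p)^k=\phi(0)^k$, then $D^*<k$, and so $t\le k-1$.

For the lower bounds, let all $p_j=p$. A bound $\alpha\ge D$ is trivial when $D\le0$, so below we may assume that the relevant $D$ is positive.

**Exhaustive search:** By Lemma 4, $H_0\in\mathcal R_k$. Moreover, $\langle H_0,\chi\rangle=\phi(0)^k=(2p)^k$. If $\epsilon<(2p)^k/2$, Lemma 6 gives $\alpha=k$.

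For the general lower bound, set
$$L=\lceil5\sqrt k\,\rceil,\qquad m=\lceil k-D^*\rceil+2L.$$

**Case 1: $m>(1-\kappa)k-\sqrt k$.** Here $D^*\le\kappa k+O(\sqrt k)$. Apply Theorem 2(b) with $\Delta=(8C_0k)^{1/3}$ and $D=\lfloor\kappa k-\sqrt k-\Delta\rfloor$. Since $v\le1/4$, Chebyshev's inequality gives $\mathbb P\{\xi\ge D+\Delta\}\ge3/4$. Hence $\langle h,\chi\rangle\ge5/8>2\epsilon$. Lemma 6 yields $\alpha\ge D\ge D^*-O(\sqrt k)$.

**Case 2: $m\le(1-\kappa)k-\sqrt k$.** By (6), there is $r\in(0,1)$ with $k\nu(r)=m$. It satisfies
$$\sqrt k\le k\big(\nu(1)-\nu(r)\big)\le\frac k4\log\frac1r,$$
so $r^{-L}\ge e^{20}$.

*The construction.* Let $s_l$ be proportional to $\sin(\pi l/L)$ for $0\le l\le L$, with $\sum_ls_l^2=1$. Define a Laurent polynomial $K(w)=\sum_{|l|\le L}c_lw^l$ by $K(e^{i\theta})=|\sum_ls_le^{il\theta}|^2$. Its coefficients are real and symmetric.

Write $\operatorname{avg}_\theta$ for the average over $[-\pi,\pi]$. Then $\operatorname{avg}_\theta K(e^{i\theta})=1$. Using $\theta^2\le\frac{\pi^2}4|1-e^{i\theta}|^2$, we also get
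$$\operatorname{avg}_\theta\big[\theta^2K(e^{i\theta})\big]\le\frac{\pi^2}4\sum_{l=1}^L(s_l-s_{l-1})^2=\pi^2\sin^2\frac{\pi}{2L}\le\frac{\pi^4}{4L^2}\le\frac1k.\tag{8}$$

Define
$$h(\mathbf x)\triangleq\sum_{|l|\le L}c_l\,r^{L+l}H_{m+l}(\mathbf x)=\chi(\mathbf x)\operatorname{avg}_\theta\big[B_{\mathbf x}(e^{i\theta})\,e^{-im\theta}\,r^LK(re^{-i\theta})\big].$$
The function $w^LK(w)$ is a polynomial. Its mean modulus on $|w|=r$ is therefore at most its mean modulus on $|w|=1$, which is one. Thus $|h|\le1$. By Lemma 4, $h\in\mathcal R_{k-m-L}$.

*Its correlation with XOR.* The number $\langle H_{m+l},\chi\rangle$ is the coefficient of $w^{m+l}$ in $\phi(w)^k$. Cauchy's formula on $|w|=r$ gives
$$\langle h,\chi\rangle=r^{L-m}\phi(r)^k\operatorname{avg}_\theta\big[Z(\theta)^kK(e^{i\theta})\big],\qquad Z(\theta)\triangleq e^{-i\nu(r)\theta}\,\frac{\phi(re^{i\theta})}{\phi(r)}.\tag{9}$$

We need two bounds on $Z$. First, $1-|b(w)|^2=\mu(1-|w|^2)/|q+pw|^2$. So on $|w|=r$ the modulus $|b(w)|$ is largest at $w=r$, and hence $|Z|\le1$.

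Second, $Z=Z_1/Z_2$, where $Z_a(\theta)=e^{-i\nu_a\theta}(1-\nu_a+\nu_ae^{i\theta})$ for $a=1,2$. Each $Z_a$ is the characteristic function of a centered Bernoulli variable, so $|Z_a-1|\le\theta^2/8$. For $|\theta|\le2$ this gives $|Z-1|\le\theta^2/2$. For $|\theta|>2$ the same bound follows from $|Z|\le1$.

Together these bounds give $|Z^k-1|\le k\theta^2/2$. By (8), the average in (9), which is real, is at least $1/2$. The definition of $D^*$ gives $\phi(r)^k\ge\epsilon\,r^{k-D^*}$. Therefore
$$\langle h,\chi\rangle\ge\tfrac12\,\epsilon\,r^{L-m+k-D^*}\ge\tfrac12\,\epsilon\,r^{-L}>2\epsilon .$$
Lemma 6 now yields $\alpha\ge k-m-L\ge D^*-3L-1$. ■

## References

Jan Arpe and Elchanan Mossel. Multiple random oracles are better than one. arXiv:0804.3817, 2008.

Itai Benjamini, Ori Gurel-Gurevich, and Ron Peled. On k-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

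Eric Blais, Ryan O'Donnell, and Karl Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80(2-3):273–294, 2010.

Dana Dachman-Soled, Vitaly Feldman, Li-Yang Tan, Andrew Wan, and Karl Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. In *SODA*, 2015. arXiv:1405.5268.

Alexandros Eskenazis and Paata Ivanisvili. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, 2020. arXiv:1902.02406.

Vitaly Feldman, Pravesh Kothari, and Jan Vondrák. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. In *ALT*, 2017. arXiv:1404.4702.

Parikshit Gopalan, Adam Tauman Kalai, and Adam R. Klivans. Agnostically learning decision trees. In *STOC*, 2008.

Mohsen Heidari, Gil I. Shamir, and Wojciech Szpankowski. Fourier-based universal learning. Manuscript.

Mohsen Heidari and Wojciech Szpankowski. Agnostic PAC learning of $k$-juntas using $L_2$-polynomial regression. In *AISTATS*, 2023. arXiv:2303.04859.

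Nirmit Joshi, Theodor Misiakiewicz, and Nathan Srebro. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622, 2024.

Adam Tauman Kalai, Adam R. Klivans, Yishay Mansour, and Rocco A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6):1777–1805, 2008.

Michael Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

Nathan Linial, Yishay Mansour, and Noam Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40(3):607–620, 1993.

Ankur Moitra and Michael Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

Oleg Szehr and Rachid Zarouf. $l_p$-norms of Fourier coefficients of powers of a Blaschke factor. *Journal d'Analyse Mathématique*, 2020.

Gregory Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2):1–45, 2015.
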